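# A Logarithmic Law for the Value of Advance Notice: Undiscounted Consumption under Short-Memory Income

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers who cannot borrow must save against schedule changes that they cannot foresee. Nokhiz, Ruwanpathirana, Bhaskara and Venkatasubramanian modeled advance notice as a lookahead of $k$ periods on income, and built an instance in which its value is linear in $k$. Their instance depends on one shock that lasts for about as long as the notice.

We determine the value of notice when income has short memory, as independent incomes and ergodic finite Markov incomes do. As in their theoretical analysis, there is no discounting or interest. Income is bounded, utility is smooth, strictly concave and finite at zero, and initial assets are at most proportional to the horizon $T$. We compute the optimal expected utility up to an additive constant, uniformly in the horizon, the lookahead and the assets.

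Notice is worth $2\kappa\log(k+1)+O(1)$ to a worker without assets, where $\kappa$ is half the long-run variance of income times the curvature of utility. The coefficient $2$ falls to $3/2$ at intermediate wealth and to $1$ at wealth of order $T$. One explicit policy attains the optimum up to a constant for all these utility functions at once. We also compare notice with cash and with pay smoothing.

## 1 Introduction

Fair workweek laws require employers to post schedules in advance. To choose the length of that notice, a regulator needs to know how its value grows with its length, which workers gain most, and whether money would serve as well.

Nokhiz et al. [1] posed these questions in a model of consumption without borrowing. They proved that $k$ periods of lookahead can be worth $\Omega(k)$. Their simulations showed a different pattern: the gains flatten quickly, and they differ between richer and poorer workers. Their theorem concerns one constructed instance, so it does not say what notice is worth to a worker facing ordinary week-to-week shocks.

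This paper answers that question in the setting of their theorem, with no discounting and no interest. Suppose income is bounded, with short memory, mean $\mu$ and long-run variance $\sigma^2>0$. Let the initial assets be $a=O(T)$, and put
$$K=k+1,\qquad A=1+a,\qquad \bar c=\mu+a/T,\qquad \kappa=\tfrac12\sigma^2|u''(\bar c)|.$$
For $0\le k<T$, we prove that the best expected utility with lookahead $k$ is
$$V_k=T\,u(\bar c)-\kappa\left[\log_+\frac TA+\log\frac TK+\log_+\frac{T}{\max(K,A\sqrt K)}\right]+O(1).$$
The first term in the bracket remains even under perfect foresight. The second is a cost of uncertainty that is paid at every level of wealth. The third is an additional cost of being both uninformed and short of assets.

**Contributions.** All results are under Assumption 1 of §3.1.

- **The value of every length of notice.** The formula has exact coefficients, and its error is bounded uniformly in $k$, $T$ and $a$.
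- **Temporal equity.** In units of $\kappa$, notice is worth $2\log K$, $\frac32\log K$ and $\log K$, up to constants, to workers with bounded assets, intermediate assets and assets of order $T$.
- **A near-optimal policy.** It does not depend on $u$, and it consults the future on only two dates.
- **The origin of linear growth.** If shocks last $m$ periods, notice is worth a constant times $m\log(1+k/m)$ to a worker without assets, up to $O(m)$. The linear order in [1] corresponds to $m$ proportional to $k$.
- **Interventions.** For a worker without assets, we find the cash equivalent of notice and the amount of pay smoothing that matches it.

We discuss earlier work in §2 and give the model and policy in §3. The main theorem is proved in §4 and applied in §5. Its limitations are in §6.

## 2 Related Work

**Consumption Models.** Yaari [2] and Schechtman [3] showed that a patient consumer with independent incomes and a long horizon can consume nearly the mean income. We identify the loss that remains. For independent identically distributed incomes, no assets and perfect foresight, the coefficient also follows from the known distribution of the faces of a random walk's concave majorant [4].

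**Approximation of Random Paths.** The closest mathematical work is by Lifshits and Nikitin [5], continued in [6]. They show that the least kinetic energy of a function staying above a Wiener path grows like $\frac12\log T$. They also give an adaptive strategy with logarithmic energy that is optimal within a class of diffusion strategies. Our policy uses the same kinds of ingredients: concave majorants, and a Bessel-type repulsion from the constraint. Our theorem adds intermediate lookahead, a terminal budget, dependent income, uniformity in the assets and a bounded error. Its converse holds against every policy.

**Lookahead.** The amount of future information needed for good performance has been studied in admission control [7, 8]. Bank, Dolinsky and Rásonyi [9] solve a Gaussian investment problem with a lookahead window, but without a borrowing constraint.

**Techniques.** We use martingale approximation in the manner of Gordin [10]. Lemma 1 is a quantitative form of Kingman's heavy-traffic approximation [11]. The potential in §4.3 modifies the logarithm of the killed heat kernel, a standard device in stochastic control. The delay argument in §5.1 is from [1].

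## 3 Determining Consumption and Savings

### 3.1 The Model

There are $T$ periods and a filtration $(\mathcal F_t)$, with $\mathcal F_t=\mathcal F_T$ for $t>T$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. The income $y_t$ is $\mathcal F_t$-measurable, and assets satisfy
$$x_0=a,\qquad x_t=x_{t-1}+y_t-c_t.$$
A plan has *lookahead $k$* if each $c_t$ is $\mathcal F_{t+k}$-measurable. It is *feasible* if $c_t\ge0$ and $x_t\ge0$ for all $t$. Let $V_k$ be the supremum of $\mathbb E\sum_{t=1}^Tu(c_t)$ over feasible plans with lookahead $k$.

This is the model of [1] with discount factor and returns equal to one, where cash on hand is $x_{t-1}+y_t$. Lookahead $T-1$ is perfect foresight.

**Assumption 1.** The utility $u:[0,\infty)\to\mathbb R$ is continuous and increasing, and it is $C^3$ with $u''<0$ on $(0,\infty)$. There are $B\ge1$ and $\mu,\sigma\in[1/B,B]$ such that $0\le y_t\le B$, $0\le a\le BT$, and, for $0\le t\le T$,
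$$\Big|\mathbb E_t\sum_{j>t}y_j-\mu(T-t)\Big|\le B,\qquad \Big|\operatorname{Var}\Big(\sum_{j>t}y_j\,\Big|\,\mathcal F_t\Big)-\sigma^2(T-t)\Big|\le B.$$

These two inequalities are what we mean by *short memory*. They hold for bounded, nondegenerate i.i.d. incomes. By geometric mixing, they also hold when income is a function of an observed irreducible aperiodic finite Markov chain with positive long-run variance $\sigma^2$. Neither stationarity nor the Markov property is required. The utility $u(c)=\sqrt c$ of [1] is allowed.

Constants $C$ and $O(\cdot)$ terms depend only on $u$ and $B$. Logarithms are natural, and $\log_+=\max(\log,0)$.

### 3.2 A Consumption Policy with Lookahead

Here and in the proofs of §4, money is measured in units of $\sigma$, so that $\sigma=1$. Put $b=a/T$ and
$$S_t=\sum_{j\le t}(y_j-\mu),\qquad M_t=\mathbb E_tS_T-\mathbb E_0S_T,$$
$$\varepsilon_t=M_t-M_{t-1},\qquad g_t=\mathbb E_t(M_T-M_t)^2-(T-t).$$
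The martingale $M$ records revisions to expected lifetime earnings. By Assumption 1, there is a constant $C_1\ge1$ with
$$|M_t-S_t|,\ |\varepsilon_t|,\ |g_t|\le C_1,\qquad \mathbb E_{t-1}\varepsilon_t^2=1+g_{t-1}-\mathbb E_{t-1}g_t. \tag{1}$$

The policy chooses real numbers $v_t$, its planned deviations from $\bar c$. It tracks the planned assets
$$\hat x_t=a-bt+M_t-\sum_{j\le t}v_j.$$
Assume $T\ge8$, and replace $K$ by $\min(K,\lfloor T/4\rfloor)$. Let $\lambda\ge4C_1$ be a sufficiently large constant, depending only on $C_1$.

**Policy 1.**

1. **Periods $t\le K$.** Let $q_1\ge\dots\ge q_K\ge0$ be the increments of the least nondecreasing concave majorant of $j\mapsto(-M_j-a/2)^+$ on $\{0,\dots,K\}$. Set
$$v_t=-q_t-(\lambda+1)/\sqrt K.$$
2. **Periods $K<t\le T-K$.** Put $X_t=\hat x_t-\sqrt K$ and $r_t=X_t/(T-t)-b$. Set
$$v_t=r_{t-1}-p_t,\qquad p_t=\begin{cases}1/X_{t-1},&X_{t-1}\ge\lambda,\\ 4\lambda+C_1,&X_{t-1}<\lambda.\end{cases}$$
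3. **Periods $t>T-K$.** Let $q'_1\ge\dots\ge q'_K$ be the increments of the least concave majorant of $j\mapsto M_T-M_{T-j}$ on $\{0,\dots,K\}$. Set
$$\nu=\min_{1\le i\le K}\frac{\hat x_{T-K}+M_{T-K+i}-M_{T-K}}{i},\qquad v_{T-j+1}=\max(q'_j,\nu)-b.$$

In every period, consume $c_t=\min\{(\bar c+v_t)^+,\ x_{t-1}+y_t\}$.

The policy is feasible and has lookahead $k$. It uses advance information only at the start of the first and third phases.

## 4 Theoretical Analysis

**Theorem 1.** Under Assumption 1, for $0\le k<T$ and with $K,A,\bar c,\kappa$ as in §1,
$$V_k=T\,u(\bar c)-\kappa\left[\log_+\frac TA+\log\frac TK+\log_+\frac{T}{\max(K,A\sqrt K)}\right]+O(1). \tag{2}$$
For $T\ge8$, Policy 1 has expected utility $V_k-O(1)$.

Subtracting the case $k=0$ gives the value of notice.

**Corollary 1.** Under the same assumptions,
$$V_k-V_0=O(1)+\kappa\cdot\begin{cases}2\log K-\log A,&A\le\sqrt K,\\[2pt] \frac32\log K,&\sqrt K\le A\le T/\sqrt K,\\[2pt] \log K+\log_+(T/A),&A\ge T/\sqrt K.\end{cases}$$

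For $u(c)=\sqrt c$ and $a=0$, this is $\sigma^2\log(k+1)/(4\mu^{3/2})+O(1)$, however long the job lasts. For any $u$ in Assumption 1 and $a=0$, the loss relative to $Tu(\mu)$ is $3\kappa\log T+O(1)$ without notice and $\kappa\log T+O(1)$ with perfect foresight.

For the proof, divide utility by $\kappa$, which is bounded above and below. Then $\sigma=1$ and $u''(\bar c)=-2$. The theorem is trivial for $T<8$. Checking the three ranges of $A$ shows that the bracket in (2) equals $F_1+F_2+F_3$, where
$$F_1=\log_+\frac{\sqrt K}{A},\qquad F_2=\log\frac TK+2\log_+\frac{T}{\max(K,A\sqrt K)},\qquad F_3=\log_+\min\Big(\sqrt K,\frac TA\Big).$$
These will be the costs of the three phases. Each changes by $O(1)$ when $K$ changes by a bounded factor, so the replacement of $K$ in §3.2 is harmless.

### 4.1 The Cost of Foreseen Fluctuations

Let $U_j$ be either $-M_j$ or $M_T-M_{T-j}$, and define
$$\Psi(\theta,\gamma)=\mathbb E\max_{0\le j\le K}(U_j-\theta j-\gamma)^+.$$

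**Lemma 1.** In both cases, for $0<\theta\le1$ and $\gamma\ge0$,
$$\Big|\Psi(\theta,\gamma)-\frac{e^{-2\theta\gamma}}{2\theta}\Big|\le C\big(\theta^{-5/6}+\theta^{-3}/K\big).$$

*Proof.* For a Brownian motion $W$, the variable $\sup_{t\ge0}(W_t-\theta t)$ is exponential with rate $2\theta$. Its expected excess over $\gamma$ is therefore $e^{-2\theta\gamma}/(2\theta)$. We compare $U$ with $W$ on a window of length $n=\min(K,\lceil\theta^{-5/2}\rceil)$.

Burkholder's inequality gives $\mathbb E\max_{j\le N}|U_j|^4\le CN^2$. This also holds for the backward sums, which are differences of forward sums. Thus the indices $N<j\le2N$ contribute at most $CN^2/(\theta N)^3$ to $\Psi$. Summing over $N=n,2n,\dots$, the restriction to $j\le n$ costs at most
$$C/(\theta^3n)\le C(\theta^{-1/2}+\theta^{-3}/K).$$
The same bound holds for $W$.

Apply the Skorokhod embedding [12, Theorem A.1] to the $n$ relevant increments of $M$, in their forward order. It represents their partial sums, in law, as $W(\tau_j)$ with $0=\tau_0\le\tau_1\le\cdots$. Moreover, the variables
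$$\tau_j-\tau_{j-1}-\big(W(\tau_j)-W(\tau_{j-1})\big)^2$$
are martingale differences with bounded second moments. By (1), the partial sums of $\varepsilon_j^2-1$ differ by a bounded amount from a martingale with bounded increments. Doob's inequality therefore gives $\mathbb E\Delta^2\le Cn$, where $\Delta=1+\max_{j\le n}|\tau_j-j|$.

The $\frac13$-Hölder seminorm of $W$ on $[0,2n]$ has $L^2$ norm at most $Cn^{1/6}$. Use this on $\{\Delta\le n\}$. On the complement, which has probability at most $C/n$, use the Cauchy–Schwarz inequality. We obtain
$$\mathbb E\sup_{t\le n}|W(\tau_{\lfloor t\rfloor})-W(t)|\le Cn^{1/3}\le C\theta^{-5/6}.$$
Since $-W(t)$ and $W(n)-W(n-t)$ are Brownian motions on $[0,n]$, the lemma follows. ∎

We also have $\Psi\le C\sqrt K$. The function $\Psi$ is nonincreasing in $\theta$ and vanishes for $\theta\ge C_1$. The error in Lemma 1 has bounded integral over $[K^{-1/2},1]$.

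Fix a constant $\theta_0\in(0,\frac12]$. Let $J$ be either $(0,\infty)$ or $[K^{-1/2},\theta_0]$, the latter possibly empty. If $1+\gamma$ is within a constant factor of $A$, integration gives
$$2\int_J\Psi(\theta,\gamma)\,d\theta=F_1+O(1),\qquad 2\int_J\Psi(\theta+b,0)\,d\theta=F_3+O(1),\qquad \int_0^\infty\theta\,\Psi(\theta,0)\,d\theta\le C. \tag{3}$$

### 4.2 The Utility of Policy 1

**Lemma 2.** Policy 1 has $\hat x_t\ge0$ for all $t$, $\hat x_T=0$, and
$$\mathbb E\sum_tv_t^2\le F_1+F_2+F_3+C,\qquad \mathbb E\sum_t|v_t|^3\le C.$$

*Proof.* **First phase.** Since $bK\le a/4$, we have $\hat x_t\ge a/4+(\lambda+1)t/\sqrt K$. In particular, $X_K\ge a/4+\lambda\sqrt K$. For $\theta>0$, the definition of the majorant gives
$$\sum_j(q_j-\theta)^+=\max_j(-M_j-a/2-\theta j)^+.$$
Integrate against $2\,d\theta$ and against $6\theta\,d\theta$. By (3), $\mathbb E\sum q_j^2\le F_1+C$ and $\mathbb E\sum q_j^3\le C$.

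The sum $\sum q_j$ is at most $\max_{j\le K}|M_j|$, whose $L^3$ norm is at most $C\sqrt K$. So the constant part of $v_t$ adds only $O(1)$ to these two bounds. Also,
$$r_K=\frac{M_K+\sum q_j+\lambda\sqrt K}{T-K},\qquad \|r_K\|_3\le C/\sqrt T.$$

**Second phase.** With $\tau=T-t+1\ge2$, the recursions are
$$X_t=(1-1/\tau)X_{t-1}+p_t+\varepsilon_t,\qquad r_t=r_{t-1}+\frac{p_t+\varepsilon_t}{T-t}. \tag{4}$$
Hence $X_t\ge\lambda/4$ throughout, and $0\le p_t\le C/X_{t-1}$.

We first bound $r_t$. Fix $t$ and put $n=T-t$. If $j\le t$ and $r_{j-1}\ge n^{-1/2}$, then $p_j/(T-j)\le C\sqrt n/(T-j)^2$. These terms sum to at most $C/\sqrt n$. Considering the last time, if any, at which $r$ was below $n^{-1/2}$ gives an upper bound on $r_t$. A lower bound follows from $p_j\ge0$. Together they give
$$|r_t|\le|r_K|+2\max_{i\le t}\Big|\sum_{K<j\le i}\frac{\varepsilon_j}{T-j}\Big|+\frac C{\sqrt n}.$$
By Burkholder's inequality,
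$$\|r_t\|_3\le C/\sqrt{T-t}. \tag{5}$$

Next let $\varphi(X)$ be $X^{-1/2}$ or $2\log X$, and put $\varphi_t=\varphi+g_t\varphi''/2$. For $X=X_{t-1}\ge\lambda$, Taylor's formula and (1) give
$$\mathbb E_{t-1}\varphi_t(X_t)-\varphi_{t-1}(X)=\varphi\big((1-\tfrac1\tau)X\big)-\varphi(X)+\frac{\varphi'(X)}X+\frac{\varphi''(X)}2+O\Big(\big(\tfrac1X+\tfrac1\tau\big)|\varphi''(X)|\Big). \tag{6}$$
The implied constant depends only on $C_1$.

For $\varphi=X^{-1/2}$ and $\lambda$ large, the right side is at most
$$-\tfrac18X^{-5/2}+CX^{-7/2}+CX^{-1/2}/\tau\le-\tfrac1{16}X^{-5/2}+C\tau^{-5/4},$$
by Young's inequality. The final bound also holds for the left side of (6) when $X<\lambda$. In that case $X_t\ge4\lambda\ge4X$, and all the $\varphi_t$ are within ten percent of $\varphi$ on $[\lambda/4,\infty)$. Summing over the phase gives
$$\sum_t\mathbb E X_{t-1}^{-5/2}\le C. \tag{7}$$

For $\varphi=2\log X$, the left side of (6) equals $p_t^2-2/\tau+O(X^{-5/2}+\tau^{-2})$. This remains true for $X<\lambda$, where every term is bounded. By (5), $\mathbb EX_{T-K}\le bK+C\sqrt K$. Summing, and using (7) and Jensen's inequality,
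$$\sum_t\mathbb Ep_t^2\le2\log\frac TK+2\log\frac{bK+\sqrt K}{a+\sqrt K}+C\le2\log_+\frac T{\max(K,A\sqrt K)}+C.$$

Finally, (4) gives the identity
$$\mathbb Ev_t^2=\mathbb E\big[\tau r_{t-1}^2-(\tau-1)r_t^2\big]+\frac{\tau}{\tau-1}\mathbb Ep_t^2+\frac{\mathbb E\varepsilon_t^2}{\tau-1}.$$
The first term telescopes to at most $C$. By (1) and summation by parts, the last term sums to $\log(T/K)+O(1)$. By (7) and Young's inequality, $\sum\mathbb Ep_t^2/(\tau-1)\le C$. So this phase contributes at most $F_2+C$ to the sum of squares. By (5) and (7), it contributes $O(1)$ to the sum of cubes.

**Third phase.** Put $U_j=M_T-M_{T-j}$. The definition of $\nu$ gives
$$\sum_{j\le K}\max(q'_j,\nu)=\max_{0\le j\le K}\big(U_j+\nu(K-j)\big)=U_K+\hat x_{T-K}.$$
Hence $\hat x_T=0$, and $\hat x_{T-j}=\sum_{i\le j}\max(q'_i,\nu)-U_j\ge0$.

Put $N_i=M_{T-K+i}-M_{T-K}$. Since $\hat x_{T-K}=X_{T-K}+\sqrt K$ and $X_{T-K}\ge0$,
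$$r_{T-K}+\min_i\frac{\sqrt K+N_i}{i}\ \le\ \nu-b\ \le\ r_{T-K}+\frac{\sqrt K+N_K}{K}.$$
For $\theta>0$, the process $\exp\big(-2\theta(N_i+\theta i)/C_1^2\big)$ is a supermartingale, by Hoeffding's lemma. So the minimum on the left is below $-\theta$ with probability at most $\exp(-2\theta\sqrt K/C_1^2)$. With (5), this gives $\|\nu-b\|_3\le C/\sqrt K$.

Now $|v_{T-j+1}|\le\max\{|\nu-b|,(q'_j-b)^+\}$, and
$$\sum_j(q'_j-b-\theta)^+=\max_j\big(U_j-(b+\theta)j\big).$$
Integrating as in the first phase, (3) bounds the two contributions by $F_3+C$ and $C$. ∎

We now pass from planned to actual consumption. Let $\delta_t=(\bar c+v_t)^+-c_t$. Actual assets are zero whenever $\delta_t>0$. At the last such period, $\hat x_t\ge0$ and (1) imply
$$\sum_t\delta_t\le C_1+\sum_t(\bar c+v_t)^-\le C_1+C\sum_t|v_t|^3.$$
Furthermore,
$$u(c_t)\ge u(\bar c)+u'(\bar c)v_t-v_t^2-C|v_t|^3-C\delta_t.$$
For $|v_t|\le\bar c/2$, this follows from Taylor's formula and the bounded slope of chords of $u$ whose right endpoint is at least $\bar c/2$. Otherwise it follows from $u(c_t)\ge u(0)$, for $C$ large.

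Since $\sum v_t=M_T$ has mean zero, Policy 1 earns at least $Tu(\bar c)-F_1-F_2-F_3-C$.

### 4.3 No Policy Does Better

Fix any feasible plan with lookahead $k$, and now let $v_t=c_t-\bar c$. We may assume $x_T=0$, so that $\sum v_t=S_T$. Define
$$\ell(v)=u(\bar c)+u'(\bar c)v-u(\bar c+v),\qquad \ell^*(w)=\sup_{v\ge-\bar c}\big(wv-\ell(v)\big).$$
Since $\mathbb ES_T=O(1)$, it remains to prove
$$\mathbb E\sum_t\ell(v_t)\ge F_1+F_2+F_3-C. \tag{8}$$
Choose $\theta_0$ small enough that, on $[-\theta_0,\theta_0]$,
$$\ell''(v)\ge2-C|v|\ge1,\qquad (\ell^*)''\le1,\qquad \ell^*(w)\le w^2/4+C|w|^3.$$

We will construct multipliers $w_t$ for which Fenchel's inequality, $\ell(v_t)\ge w_tv_t-\ell^*(w_t)$, yields $F_2$. The slack in that inequality will yield $F_1$ and $F_3$. The main idea is to follow the worker's assets as estimated by an observer without lookahead. This estimate is one-dimensional and still obeys the borrowing constraint. Lookahead enters only through the observer's revisions of the last $K$ consumption decisions.

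**The potential.** Let $h=\eta/\sqrt K$, where $\eta$ is a small constant. Put $\alpha=b/h$ and $\iota=\mathbf 1\{\alpha\le1\}$. For real $d$ and large $s$, define
$$z=1+d+\alpha s,\qquad \zeta=ds^{-5/8},\qquad \chi=\big((1-\zeta^2)^+\big)^8,$$
$$f(z)=-2\log z-z^{-1/2},\qquad L=\log s+\iota\big(2\log s+f(z)\big),$$
$$Q=\max_{|w|\le4s^{-3/8}}\big(wd-sw^2/4\big),\qquad P=\chi L,\qquad H=\chi\big(1/s+\iota f''(z)/2\big).$$
We work on $z\ge\frac12$. If $\iota=0$, terms containing $\iota$ are absent and all conditions on $z$ are dropped. Note that $Q=d^2/s$ when $|\zeta|\le2$.

Subscripts $d$ and $s$ denote partial derivatives in the coordinates $(d,s)$, and $\chi'$ is the derivative in $\zeta$. With $s_t=h^2(T-t)$, put
$$\Phi_t(d)=(Q+P+h^2g_tH)(d,s_t).$$

**Lemma 3.** There is a constant $s_*\ge1$ such that the following holds whenever $\eta$ is small enough and $s_t\ge s_*$. The constants do not depend on $\eta$.

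(a) The functions $\Phi_t$ and $(Q+P)(\cdot,s_t)$ are convex on $\{z\ge\frac12\}$.

(b) Let $d$ be $\mathcal F_{t-1}$-measurable, with $z(d,s_{t-1})\ge1$. Write $h\Phi_t'(d+h\varepsilon_t)=\bar w+\xi$, where $\bar w$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_{t-1}\xi=0$. Then $|\bar w|\le Ch$, $|\xi|\le Ch^2$, and
$$\mathbb E_{t-1}\Phi_t(d+h\varepsilon_t)-\Phi_{t-1}(d)\ \ge\ \ell^*(\bar w)+K\,\mathbb E_{t-1}\xi^2-Ch^2s_{t-1}^{-33/32}.$$

*Proof.* Put
$$Z=\iota\chi^{2/5}/z,\qquad \omega=s^{-5/8}\log s,\qquad \mathcal N=Z^{5/2}+s^{-33/32}.$$
Young's inequality shows that, for every $\epsilon>0$,
$$Z^{1/2}/s+\omega(Z+\omega)+Z^2s^{-3/8}\le\epsilon Z^{5/2}+C_\epsilon s^{-33/32}. \tag{9}$$
The most slowly decaying remainder here is $\omega^{5/3}=s^{-25/24}(\log s)^{5/3}$.

*Derivative bounds.* The first four derivatives of $\chi$ in $\zeta$ are $O(\sqrt\chi)$, and $f^{(j)}=O(z^{-j})$ for $1\le j\le4$. Where $\chi>0$ and $\iota=1$, we have $z\le3s$ and $\alpha\le z/s+s^{-3/8}$. Consequently, for $s_*$ large, $0\le L\le C\log s$ wherever $\chi>0$, and
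$$\iota\chi\alpha/z^2\le Z/s+Z^2s^{-3/8}.$$
The product rule and (9) now give
$$\begin{gathered}P_d=\iota\chi f'+O(\omega),\qquad \chi/s+P_{dd}/2=H+O(\omega(Z+\omega)),\\ |P_{dd}|+|H|\le C(Z^2+1/s),\qquad |P_{ddd}|+|P_{ds}|+|P_{ss}|+|H_d|+|H_s|\le C\mathcal N.\end{gathered} \tag{10}$$
Suppose that $z\ge1$ and that $d$ and $s$ each move by at most $\frac14$. Since $\chi^{2/5}$ is Lipschitz in $\zeta$, the new value of $Z$ is at most $C(Z+s^{-5/8})$. So $\mathcal N$ and $Z^2+1/s$ grow by at most a constant factor, and (10) also controls Taylor remainders.

*Convexity.* Where $\chi=0$, both functions equal the convex function $Q$. Where $\chi>0$, use $f''\ge0.9/z^2$ and
$$|H_{dd}|\le C\big(\iota\chi/z^2+\iota\omega\sqrt\chi/z+\omega^2\big).$$
For small $h$, both second derivatives are then at least
$$\frac2s+\frac{\iota\chi}{2z^2}-C\omega\frac{\iota\sqrt\chi}{z}-C\omega^2\ \ge\ \frac2s-C'\omega^2.$$
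This is nonnegative for $s_*$ large. Both functions are $C^1$, so (a) follows.

*A differential inequality.* For $z\ge1$, direct calculation gives
$$\frac{f''}2-\frac{(f')^2}4=\frac{z^{-5/2}}8-\frac{z^{-3}}{16}\ge\frac{z^{-5/2}}{16},\qquad (z-1)f'\le-2+3z^{-1/2}.$$
Since $L\ge0$ and $\zeta\chi'\le0$,
$$P_s+\frac dsP_d=\frac{3\zeta\chi'L}{8s}+\frac\chi s\big(1+2\iota+\iota(z-1)f'\big)\le\frac\chi s+\frac{3Z^{1/2}}s.$$
Also $P_d^2\le\iota\chi(f')^2+C\omega(Z+\omega)$, and $Q_d=2d/s$ wherever $\chi>0$. Hence
$$\frac{Q_d^2}4-P_s+H-\frac{(Q_d+P_d)^2}4\ \ge\ \frac{Z^{5/2}}{16}-\frac{3Z^{1/2}}s-C\omega(Z+\omega). \tag{11}$$

*One step.* Put $s=s_{t-1}$. Functions written without arguments are evaluated at $(d,s)$. We have
$$\mathbb E_{t-1}Q(d+h\varepsilon_t,s-h^2)-Q\ \ge\ h^2\Big(\frac{Q_d^2}4+\frac\chi s\,\mathbb E_{t-1}\varepsilon_t^2\Big).$$
If $\chi>0$, this follows from the formula $Q=d^2/s$, which holds at both points. If $\chi=0$, use $w=Q_d$ in the maximum defining $Q$ at the new point. This is allowed because the range of $w$ grows as $s$ decreases.

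Expand $P$ and $H$ using (10). By (1), the terms involving $g$ cancel the deviation of $\mathbb E_{t-1}\varepsilon_t^2$ from one, up to $O(\omega(Z+\omega))$. Thus
$$\mathbb E_{t-1}\Phi_t(d+h\varepsilon_t)-\Phi_{t-1}(d)\ \ge\ h^2\Big(\frac{Q_d^2}4-P_s+H-C\omega(Z+\omega)-Ch\mathcal N\Big). \tag{12}$$

The derivative $Q_d$ is $2d/s$ truncated at $\pm4s^{-3/8}$, so its local Lipschitz constant in $(d,s)$ is $O(1/s)$. Therefore
$$\Phi_t'(d+h\varepsilon_t)=Q_d+P_d+O\big(h(Z^2+1/s)\big),\qquad |Q_d+P_d|\le C(Z+s^{-3/8}).$$
This gives the stated bounds on $\bar w$ and $\xi$. Since $(Z+s^{-3/8})^3\le C\mathcal N$ and $Kh^2=\eta^2$, it also gives
$$\ell^*(\bar w)+K\,\mathbb E_{t-1}\xi^2\le h^2\Big(\frac{(Q_d+P_d)^2}4+C\eta\mathcal N\Big).$$
Subtract this from (12), and apply (11) and (9). For small $\eta$, the term $Z^{5/2}/16$ absorbs every negative multiple of $Z^{5/2}$. This proves (b). ∎

**Lemma 4.** There are random variables $w_1,\dots,w_T\in[-\theta_0,\theta_0]$ such that
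$$\mathbb E\sum_t\big(w_tv_t-\ell^*(w_t)\big)\ge F_2-C,$$
and $|w_t|\le K^{-1/2}$ in the first $K$ and the last $K$ periods.

*Proof.* Put $t_0=2K$ and $t_1=T-\lceil s_*/h^2\rceil$. If $t_1-t_0<T/2$, then $T=O(K)$ and $F_2=O(1)$, so $w=0$ suffices. Assume otherwise, and define
$$d_t=h\,\mathbb E_t\Big[C_1+M_t-\sum_{j\le t}v_j\Big].$$
Feasibility and (1) give $d_t\ge-hb(T-t)$, that is, $z(d_t,s_t)\ge1$. Since $v_j$ is $\mathcal F_{j+k}$-measurable, for $t>t_0$ we have
$$d_t=d_{t-1}+h\varepsilon_t-h\,\mathbb E_{t-1}v_t-h\sum_{j=t-k}^t\big(\mathbb E_tv_j-\mathbb E_{t-1}v_j\big). \tag{13}$$

*Middle periods.* For $t_0<t\le t_1$, take $\bar w_t$ and $\xi_t$ from Lemma 3(b) with $d=d_{t-1}$. Bound $\Phi_t(d_t)$ below by the tangent at $d_{t-1}+h\varepsilon_t$. By (13),
$$\mathbb E\Big[\bar w_tv_t+\xi_t\sum_{j=t-k}^tv_j\Big]\ge\mathbb E\big[\Phi_t(d_{t-1}+h\varepsilon_t)-\Phi_t(d_t)\big].$$
Sum over these periods, using Lemma 3(b) and $\sum h^2s_{t-1}^{-33/32}\le C$. The left sides total at least
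$$\mathbb E\Phi_{t_0}(d_{t_0})-\mathbb E\Phi_{t_1}(d_{t_1})+\sum_{t_0<t\le t_1}\mathbb E\big[\ell^*(\bar w_t)+K\xi_t^2\big]-C. \tag{14}$$

*Early periods.* For $t\le t_0$, set $\bar w_t=h(Q+P)_d(0,s_{t_0})$. This is deterministic and $O(h)$. Use the tangent of $Q+P$ at zero, the boundedness of $H$, and $\mathbb Ed_{t_0}=hC_1-h\sum_{t\le t_0}\mathbb Ev_t$. They give
$$\sum_{t\le t_0}\mathbb E\bar w_tv_t\ \ge\ L(0,s_{t_0})-\mathbb E\Phi_{t_0}(d_{t_0})-C. \tag{15}$$
Here $s_{t_0}$ is within a constant factor of $T/K$, and $\alpha s_{t_0}$ is within a constant factor of $a/\sqrt K$. The ratio $T/\max(K,A\sqrt K)$ is bounded below if $\iota=1$ and bounded above if $\iota=0$. In both cases, $L(0,s_{t_0})=F_2+O(1)$.

*Late periods.* For $t>t_1$, set $\bar w_t=4h\operatorname{sign}(d_{t_1})$. Since $s_{t_1}\le s_*+1$, we have $\Phi_{t_1}(d_{t_1})\le4|d_{t_1}|+C$. Since $\sum v_t=S_T$, we have $d_{t_1}=h\,\mathbb E_{t_1}\sum_{t>t_1}v_t+O(1)$. Hence
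$$\sum_{t>t_1}\mathbb E\bar w_tv_t\ \ge\ \mathbb E\Phi_{t_1}(d_{t_1})-C. \tag{16}$$

Set $\xi_t=0$ outside $(t_0,t_1]$, and define
$$w_t=\bar w_t+\sum_{j=t}^{t+k}\xi_j.$$
Then $|w_t|\le C(h+Kh^2)\le\theta_0$ for small $\eta$. In the first and last $K$ periods the sum vanishes, so there $|w_t|\le Ch\le K^{-1/2}$.

Each $\bar w_t$ is $\mathcal F_{t-1}$-measurable, and the $\xi_j$ are martingale differences. Since $(\ell^*)''\le1$,
$$\sum_t\mathbb E\ell^*(w_t)\le\sum_t\mathbb E\big[\ell^*(\bar w_t)+K\xi_t^2\big].$$
The $O(h^{-2})$ periods outside $(t_0,t_1]$ contribute $O(1)$ to the right side. Adding (14), (15) and (16) proves the lemma. ∎

**Completing the proof of Theorem 1.** Let $\Gamma_t=\ell(v_t)+\ell^*(w_t)-w_tv_t\ge0$. If $\ell'(\vartheta)=w_t$, then $|\vartheta|\le|w_t|$ and
$$\Gamma_t=\int_\vartheta^{v_t}\ell''(\theta)(v_t-\theta)\,d\theta.$$
Put $J=[K^{-1/2},\theta_0]$. Keep only the negative levels in the first $K$ periods and the positive levels in the last $K$ periods. Even if these periods overlap, we obtain
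$$\sum_t\Gamma_t\ \ge\ \int_J(2-C\theta)\Big[\sum_{t\le K}(-v_t-\theta)^++\sum_{t>T-K}(v_t-\theta)^+\Big]d\theta.$$
The constraints $x_j\ge0$ and (1) imply
$$\sum_{t\le K}(-v_t-\theta)^+\ge\max_{j\le K}(-M_j-\theta j-a-C_1)^+.$$
The constraints $x_{T-j}\ge0$, together with $x_T=0$, imply
$$\sum_{t>T-K}(v_t-\theta)^+\ge\max_{j\le K}\big(M_T-M_{T-j}-(\theta+b)j\big)^+-2C_1.$$
By (3), $\mathbb E\sum\Gamma_t\ge F_1+F_3-C$. Adding Lemma 4 gives (8). Together with §4.2, this proves Theorem 1. ∎

## 5 Persistence and Interventions

We return to the original units and consider a worker with $a=0$.

### 5.1 Persistent Shocks

The constant in Theorem 1 grows with the memory of income. The next result makes that dependence explicit.

**Corollary 2.** Let $a=0$ and $T=mn$. Suppose that the averages of income over the $n$ consecutive blocks of length $m$ satisfy Assumption 1, with filtration $(\mathcal F_{im})_i$ and parameters $\mu,\bar\sigma,B$. Then, uniformly in $m$, $n$ and $0\le k<T$,
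$$V_k-V_0=m\,\bar\sigma^2|u''(\mu)|\log(1+k/m)+O(m).$$

*Proof.* Let $\bar V_j$ be the value of the block model with lookahead $j$. Averaging a plan over each block and applying Jensen's inequality gives $V_k\le m\bar V_{\lceil k/m\rceil}$.

For the reverse bound, we may assume $n\ge8$. Run Policy 1 in the block model with lookahead $\lfloor k/m\rfloor$. Consume nothing in the first block, and consume the policy's $i$th amount in every period of block $i+1$. This delayed plan is feasible and has lookahead $k$. It omits only the last amount, whose expectation is bounded by Lemma 2. Hence $V_k\ge m\bar V_{\lfloor k/m\rfloor}-Cm$.

Apply both bounds at $k$ and at $0$, and use Corollary 1. ∎

For example, let income be redrawn independently from a fixed bounded nondegenerate distribution every $m$ periods. If $m$ is a sufficiently small fixed fraction of $k$, notice is worth $\Theta(k)$, the order found in [1]. Once notice is much longer than the shocks, its value grows only logarithmically.

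### 5.2 Compensation and Advance Notice

**Corollary 3.** Let Assumption 1 hold with $a=0$.

(a) The initial cash payment that is worth as much as lookahead $k$ is
$$\sigma^2\,\frac{|u''(\mu)|}{u'(\mu)}\,\log k+O(\log\log k)$$
as $k\to\infty$, uniformly in $T>k$.

(b) Fix $\rho\in(0,1)$. Suppose that the employer gives no notice, but pays $\mu+\rho(y_t-\mu)$ in place of $y_t$. The worker's optimal utility under this scheme, minus $V_k$, equals
$$\kappa\big[3(1-\rho^2)\log T-2\log K\big]+O_\rho(1).$$

*Proof.* (a) By (2), a payment $\Delta\le\sqrt T$ raises $V_0$ by $u'(\mu)\Delta+O(\log(2+\Delta))$. The value $V_0$ is continuous and strictly increasing in the assets. Equating this increase with $2\kappa\log K+O(1)$ gives the claim.

(b) The smoothed income satisfies Assumption 1 with $\rho\sigma$ in place of $\sigma$, after enlarging $B$. Subtract the two instances of (2). ∎

Over a long enough job, any fixed amount of pay smoothing therefore beats any fixed length of notice. Removing more than two thirds of the variance of pay beats even perfect foresight. The simulations in [1] rank notice above compensation. They use a different compensation rule, a 26-week horizon, discounting and foresight of random returns, so the two findings do not conflict.

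## 6 Discussions and Limitations

Theorem 1 shows how the value of notice depends on its length and on the worker's assets. Policy 1 shows where that value arises. Up to a constant, continuous notice can be replaced by two announcements, one at the start of the job and one near its end.

**Discounting and Returns.** The theorem assumes no discounting and no interest. An impatient worker returns to the borrowing limit repeatedly, and we do not claim the logarithmic law in that case. Foresight of asset returns is also outside the model.

**Constants.** The error is uniform, but we have not estimated it numerically. The theorem does not by itself price two weeks of notice on a six-month job.

**Other Effects of Schedules.** Notice matters here only through consumption. Its value for child care, health and second jobs is not counted.

**Future Directions.** We have not shown that the receding-horizon algorithm of [1] attains (2). We also leave open the case of long-memory income, for which the variance of total earnings grows faster than linearly at every scale.
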